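\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\bsi}{{\boldsymbol{i}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cU}{\mathcal{U}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}

\title{Batch Subsampling in Ensemble Kalman Inversion Learns the Prior}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the ensemble Kalman inversion with batch subsampling of Hanu, Latz and Schillings, in which every particle switches between data subsets on its own exponential clock. The method was designed as an optimiser and analysed for vanishing learning rates. We ask what the spread of the ensemble means if the learning rate is kept constant. For linear problems and large ensembles, we show that it is an empirical Bayes estimate of the prior, with the switching rate in the role of the noise variance. If all subsets have the same Hessian, the ensemble mean and covariance converge to those of the Gaussian prior of maximal marginal likelihood. This holds for all data, all rates and all non-degenerate initial laws, even when the limit is singular. For general forward operators, including operators of rank one, the dynamics has an attracting equilibrium that recovers the population mean and covariance from $N$ subsets with error of order $N^{-1/2}$. It is reached from any non-degenerate initial law once sufficiently many empty subsets are added.
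\end{abstract}

\section{Introduction}
Many data sets consist of measurements of several similar systems, such as specimens of a material or patients in a study. Each system has its own parameter, which is observed indirectly and with noise. A single least-squares fit says nothing about the variation of the parameter across systems. Separate fits overstate this variation, since each of them carries its own noise, and they are not even unique if the systems are only partially observed. \emph{Empirical Bayes} methods treat the parameters as draws from a common prior and estimate this prior from the data.

\emph{Ensemble Kalman inversion} (EKI) is a derivative-free method for the single least-squares fit. It moves an ensemble of particles along a gradient flow that is preconditioned by the ensemble covariance, and the ensemble collapses to a point. To handle large data sets, Hanu, Latz and Schillings \cite{HLS} introduced \emph{batch subsampling}: each particle sees only one subset of the data, and exchanges it after an exponential waiting time, independently of the other particles. The mean waiting time is called the learning rate. In \cite{HLS} it tends to zero, so that the differences between the subsets average out.

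If the learning rate is constant, the subsets keep pulling the particles apart. The resulting spread feeds back into the dynamics, because it is also the preconditioner. This leads to the question studied here: \emph{what does the ensemble covariance converge to, and what does it say about the data?} We show that it estimates the covariance of the prior. If the particles switch at a rate equal to the noise variance, the dynamics removes exactly the part of the variation between subsets that is due to noise. Moreover, the particles that currently see a given subset are centred at the posterior mean for that subset. The algorithm contains no hyperparameter update, no perturbation of the data and no Brownian motion.

\subsection{Literature Overview}
EKI goes back to \cite{ILS}. Its continuous-time dynamics for linear problems, including the collapse of the ensemble, is described in \cite{BW,SS}. Mini-batches were used in \cite{KS}. The continuous-time subsampling schemes of \cite{HLS} build on the stochastic gradient process of \cite{Latz}. The convergence theorems for batch subsampling in \cite{HLS} assume a vanishing learning rate and some variance inflation, and their limit is a point mass. The variant in which all particles share one subset is applied to a nonlinear problem in \cite{Wire}.

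Other variants of EKI avoid collapse in order to sample a posterior for a \emph{given} prior. The ensemble Kalman sampler \cite{EKS} adds Brownian noise and has a covariance-preconditioned gradient structure. Closest to our setting is the method of Stavrinides and Qian \cite{SQ}, where each particle keeps its own perturbed copy of the data forever. In the mean-field limit, each particle then converges to its own minimiser. This corresponds to switching rate zero, where no noise is removed. Hierarchical EKI \cite{Chada} learns hyperparameters by appending them to the state.

Empirical Bayes estimation is due to Robbins \cite{Robbins}, and our statistical model is a random-effects model in the sense of \cite{LW}. For balanced designs, the maximum likelihood covariance is obtained by truncating eigenvalues \cite{AAO}. Priors for inverse problems are learnt from indirect data in \cite{AGSV} by minimising a sliced Wasserstein loss. The particle methods of \cite{KLJ} are constructed to minimise the free energy of Neal and Hinton \cite{NH}. We use the Gaussian form of this free energy, and find that batch subsampling already dissipates it. Finally, Jolakoski \cite{Jol} observed that gradient flow with Poisson resetting to the origin has the ridge estimator as its stationary mean, and that this singles out exponential waiting times. The same mechanism produces the posterior means below. Our results concern the second moments, through which the ensemble selects the penalty itself.

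\subsection{Contributions and outline}
We study batch subsampling for linear problems, with a constant learning rate and without variance inflation. The first two results concern the large ensemble limit.
\begin{enumerate}
\item For subsets with a common Hessian, we prove global convergence to the maximum marginal likelihood prior, to its posterior means and to its posterior covariance. We also identify the directions in which the ensemble collapses and the exact speed of this collapse (Theorem~\ref{thm:common}).
\item For general forward operators, we derive an exact renewal equation in which the noise variance cancels. We deduce $\sqrt N$-consistent estimation of the population mean and covariance under an identifiability condition, without Gaussianity (Theorem~\ref{thm:general}).
\item We transfer these results to ensembles of $J$ particles on bounded time intervals. For a common Hessian and a non-singular limit, we do so up to times that are exponential in $J$ (Theorem~\ref{thm:finite}).
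\end{enumerate}
Section~\ref{sec:setting} fixes the model and the dynamics. Sections~\ref{sec:common}, \ref{sec:general} and \ref{sec:finite} contain the three results, and Section~\ref{sec:conclusions} lists what remains open. The longer estimates are given in the appendices.

\section{Problem setting and mathematical background}\label{sec:setting}
We write $\|\cdot\|$ for the Euclidean and Frobenius norms and $\preceq$ for the order of symmetric matrices. The matrix $B_+$ arises from a symmetric matrix $B$ by setting its negative eigenvalues to zero. A scalar added to a matrix stands for a multiple of $\Id$. The letter $c$ denotes positive constants that may change from line to line. For $B\succ0$ in $\R^{d\times d}$, we set
\[
h(B):=\tr B-d-\log\det B .
\]
On every bounded set of such matrices, $h(B)\ge c\|B-\Id\|^2$.

Let $I:=\{1,\dots,N\}$ with $N\ge2$. For $i\in I$, we are given a forward operator $A_i\in\R^{k\times d}$ and a data subset $y_i\in\R^k$, and we set
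\[
\Phi_i(\theta):=\tfrac12\|A_i\theta-y_i\|^2,\qquad H_i:=A_i^\top A_i .
\]
For $\rho>0$, the \emph{hierarchical model with noise variance $\rho$} is
\begin{equation}\label{eq:model}
y_i=A_i\vartheta_i+\zeta_i,\qquad \vartheta_i\sim\mathrm N(m,C),\qquad \zeta_i\sim\mathrm N(0,\rho\,\Id)\qquad(i\in I),
\end{equation}
with all $\vartheta_i,\zeta_i$ independent. The \emph{marginal likelihood} of $m\in\R^d$ and $C\succeq0$ is the density of $(y_i)_{i\in I}$ in this model. The posterior mean and covariance of $\vartheta_i$ are
\begin{equation}\label{eq:posterior}
\mu_i(m,C):=m+(CH_i+\rho)^{-1}CA_i^\top(y_i-A_im),\qquad \Sigma_i(C):=\rho\,(CH_i+\rho)^{-1}C .
\end{equation}

\subsection{Ensemble Kalman inversion with batch subsampling}
Batch subsampling \cite{HLS} evolves $J\geq 2$ particles by
\begin{equation}\label{eq:EKI}
\frac{\dd\theta^{(j)}}{\dd t}=-\widehat C_t\,\nabla\Phi_{\bsi(t;j)}(\theta^{(j)}),\qquad
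\widehat C_t:=\frac1{J-1}\sum_{l=1}^J(\theta^{(l)}-\bar\theta)(\theta^{(l)}-\bar\theta)^\top ,
\end{equation}
where $\bar\theta$ is the ensemble mean. No adjoints are needed, since $\widehat C_tA_i^\top$ is the empirical cross-covariance of the $\theta^{(l)}$ and the $A_i\theta^{(l)}$. The index processes $\bsi(\cdot;j)$ are independent and start from the uniform distribution. For a constant learning rate $\eta$, each of them jumps at rate $1/\eta$ to a uniformly chosen other index. Equivalently, it is redrawn uniformly from all of $I$ at the \emph{switching rate}
\[
\rho:=\frac{N}{(N-1)\,\eta}.
\]
We deliberately use the same letter as in \eqref{eq:model}. For noise of unit variance, the matching learning rate is $\eta=N/(N-1)$.

In Section~\ref{sec:general} we also allow empty subsets, on which a particle rests. We represent them by an index $0$ with $A_0=0$ and $y_0=0$. Given an \emph{activity} $p\in(0,1]$, indices are drawn initially, and redrawn at rate $\rho$, from
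\[
\pi_0:=1-p,\qquad \pi_i:=p/N\qquad(i\in I).
\]
For $p=1$ the index $0$ is omitted, and we have the original method. For $p=N/N'$ we have the original method for a partition of the same data into $N'$ subsets, of which $N'-N$ are empty.

Solutions of \eqref{eq:EKI} are global. Indeed, between two switches the function $\omega^2:=-\frac{\dd}{\dd t}\sum_j\Phi_{\bsi(t;j)}(\theta^{(j)})\geq 0$ is integrable, and the Cauchy--Schwarz inequality gives $\frac{\dd}{\dd t}\sum_j\|\theta^{(j)}\|^2\le2\omega\sum_j\|\theta^{(j)}\|^2$.

\subsection{The large ensemble limit}
The mean-field form of \eqref{eq:EKI} is
\begin{equation}\label{eq:MF}
\dot\theta(t)=-C(t)\nabla\Phi_{\bsi(t)}(\theta(t)),\qquad m(t):=\E\,\theta(t),\qquad C(t):=\Cov\theta(t).
\end{equation}
The data are held fixed in these expectations. Unless stated otherwise, we use the \emph{standard initialisation}: $\theta(0)$ is square integrable, independent of the index process, and $C(0)\succ0$.

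Let $m_i(t):=\E[\theta(t)\mid\bsi(t)=i]$ and $T_i(t):=\E[\theta(t)\theta(t)^\top\mid\bsi(t)=i]$. Since $\bsi(t)\sim\pi$ for all $t$, the forward equation gives
\begin{equation}\label{eq:moments}
\begin{aligned}
\dot m_i&=-CA_i^\top(A_im_i-y_i)+\rho(m-m_i),\\
\dot T_i&=-CA_i^\top(A_iT_i-y_im_i^\top)-(T_iA_i^\top-m_iy_i^\top)A_iC+\rho(T-T_i),
\end{aligned}
\end{equation}
where $m=\sum_i\pi_im_i$, $T=\sum_i\pi_iT_i$ and $C=T-mm^\top$. This polynomial system has a unique maximal solution. For a prescribed path $C$ it is linear. Hence, the process driven by the resulting $C(t)$ has exactly these moments and is the unique solution of \eqref{eq:MF}. It exists as long as $C(t)$ stays bounded.

At an equilibrium with $C\succeq0$, the first line of \eqref{eq:moments} reads
\begin{equation}\label{eq:eqmeans}
m_i=\mu_i(m,C).
\end{equation}
This is a preconditioned version of the resetting identity in \cite{Jol}. It remains to find out which $(m,C)$ the dynamics selects.

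\section{Analysis for subsets with a common Hessian}\label{sec:common}
In this section, $p=1$ and $H_i=H\succ0$ for all $i\in I$. The main example is the same experiment carried out on $N$ systems. We make no assumption on the data. The subset minimisers are $\theta_i^\dagger:=H^{-1}A_i^\top y_i$, and their average $\theta^*$ minimises $\sum_i\Phi_i$. We set
\[
\xi_i:=H^{1/2}(\theta_i^\dagger-\theta^*),\qquad S:=\frac1N\sum_{i\in I}\xi_i\xi_i^\top,\qquad
W(t):=\frac1N\sum_{i\in I}\Cov(\theta(t)\mid\bsi(t)=i).
\]

\begin{theorem}[Batch subsampling maximises the marginal likelihood]\label{thm:common}
For every $\rho>0$ and every standard initialisation, the solution of \eqref{eq:MF} is global, and the following hold as $t\to\infty$.
\begin{enumerate}
\item[(i)] We have $m(t)\to\theta^*$ and
\[
C(t)\to C_\infty:=H^{-1/2}(S-\rho)_+H^{-1/2}.
\]
The pair $(\theta^*,C_\infty)$ is the unique maximiser of the marginal likelihood in \eqref{eq:model}.
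\item[(ii)] For each $i\in I$, we have $m_i(t)\to\mu_i(\theta^*,C_\infty)$ and $W(t)\to\Sigma_i(C_\infty)$.
\item[(iii)] We have $t^{-1}C(t)^{-1}\to2H^{1/2}(\Id-S/\rho)_+H^{1/2}$, and
\[
\|m(t)-\theta^*\|=\mathcal O(t^{-\beta})\qquad\text{for every }\ \beta<\frac{\rho}{2(\rho-\lambda_{\min}(S))_+}\in[\tfrac12,\infty].
\]
\item[(iv)] If $\rho<\lambda_{\min}(S)$, the convergence in (i) and (ii) is exponentially fast.
\end{enumerate}
\end{theorem}

Thus, in the coordinates $H^{1/2}\theta$, the ensemble survives precisely in those principal directions in which the subset minimisers vary more than noise of variance $\rho$ would explain. The exponent in (iii) should be compared with the exponent $1/2$ of deterministic EKI without subsampling \cite{BW}.

The dynamics and the model are invariant under affine changes of the parameter. Replacing $\theta$ by $H^{1/2}(\theta-\theta^*)$, we assume for the proof that $H=\Id$ and $\theta^*=0$, so that $\nabla\Phi_i(\theta)=\theta-\xi_i$. We define the $d\times N$ matrices
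\[
R:=N^{-1/2}(\xi_1,\dots,\xi_N),\qquad G:=N^{-1/2}(m_1-m,\dots,m_N-m).
\]
Then $S=RR^\top$ and $C=W+GG^\top$. From \eqref{eq:moments} we obtain
\begin{equation}\label{eq:mGC}
\dot m=-Cm,\qquad \dot G=-C(G-R)-\rho G,\qquad \dot C=-2C^2+CRG^\top+GR^\top C,
\end{equation}
and therefore
\begin{equation}\label{eq:W}
\dot W=-CW-WC+2\rho\,(C-W).
\end{equation}
Since $C-W\succeq0$ and $W(0)=C(0)\succ0$, variation of constants shows that $C\succeq W\succ0$ at all times. We write $P:=C^{-1}$ and $Y:=(C+\rho)^{-1}$, and introduce the \emph{free energy}
\[
\cF(G,W):=\|G-R\|^2+\tr W+\rho\log\frac{\det(W+GG^\top)}{\det W}.
\]
Its gradients with respect to $G$ and $W$ are $2U$ and $V$, where
\[
U:=G-R+\rho PG,\qquad V:=\Id+\rho P-\rho W^{-1}.
\]

\begin{lemma}\label{lem:dissipation}
Along the solution, $\dot\cF=-2\phi^2$, where $\phi^2:=\|C^{1/2}U\|^2+\|C^{1/2}VW^{1/2}\|^2$. In particular, $G$, $W$ and $C$ are bounded, the solution is global, and $\int_0^\infty\phi^2\,\dd t<\infty$.
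\end{lemma}
\begin{proof}
Equations \eqref{eq:mGC} and \eqref{eq:W} say that $\dot G=-CU$ and $\dot W=-CVW-WVC$. This gives the identity. The other claims follow from $\cF\ge\|G-R\|^2+\tr W$.
\end{proof}

The next lemma contains the Gaussian case of the decomposition of a free energy into a negative log-likelihood and a relative entropy \cite{NH}. We use the notation
\[
\ell(C):=\tr(YS)+\log\det(\Id+C/\rho),\quad \Sigma:=\rho\,CY,\quad D:=C_\infty-C,\quad Z:=(\rho-S)_+ .
\]
Note that $C_\infty+\rho=S+Z$ and $C_\infty Z=0$.

\begin{lemma}\label{lem:decomposition}
For all $G$ and all $W\succ0$, we have
\begin{equation}\label{eq:decomposition}
\cF=\rho\,\ell(C)+\tr(U^\top CYU)+\rho\,h(\Sigma^{-1/2}W\Sigma^{-1/2}).
\end{equation}
On bounded sets of matrices $C\succeq0$, we have $\ell(C)-\ell(C_\infty)\ge c\|D\|^2$. Consequently, on bounded sets of $(G,W)$,
\begin{equation}\label{eq:growth}
\cF-\rho\,\ell(C_\infty)\ge c\left(\|D\|^2+\|G-CYR\|^2+\|W-\Sigma\|^2\right).
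\end{equation}
\end{lemma}
\begin{proof}
We add $\rho[\tr(G^\top PG)+\tr(PW)-d]=0$ to $\cF$ and use $\Id+\rho P=(CY)^{-1}=\rho\Sigma^{-1}$. Completing the square gives
\[
\|G-R\|^2+\rho\tr(G^\top PG)=\tr(U^\top CYU)+\rho\tr(YS).
\]
The remaining terms are $\rho[\tr(\Sigma^{-1}W)-d+\log\det C-\log\det W]$. As $C\Sigma^{-1}=\Id+C/\rho$, we obtain \eqref{eq:decomposition}. Next, inserting $S=C_\infty+\rho-Z$ and $(C_\infty+\rho)^{-1}Z=Z/\rho$ yields
\[
\ell(C)-\ell(C_\infty)=h(\Id+Y^{1/2}DY^{1/2})+\tr\left((\rho^{-1}-Y)Z\right).
\]
The last trace is non-negative, which proves the second claim. Finally, \eqref{eq:growth} follows from $G-CYR=CYU$, $CY\preceq\Id$ and $\Sigma\preceq\rho\,\Id$.
\end{proof}

These lemmas alone do not give convergence to the minimum, because the dissipation degenerates where $C$ is singular. For instance, every point mass is an equilibrium. We exclude such limits with a second functional.

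\begin{proof}[Proof of Theorem~\ref{thm:common}]
1. \emph{The ensemble cannot collapse quickly.} The definition of $U$ gives $PG=Y(R+U)$. Using $\dot P=-P\dot CP$ and $\Id-YS=Y(Z-D)$, we find
\begin{equation}\label{eq:P}
\dot P=Y(Z-D)+(Z-D)Y-YUR^\top-RU^\top Y .
\end{equation}
Since $\|U\|^2\le\phi^2\tr P$, this implies $\frac{\dd}{\dd t}\tr P\le c+\phi^2\tr P$. Gr\"onwall's inequality and Lemma~\ref{lem:dissipation} give $\tr P(t)\le c(1+t)$. By dominated convergence,
\begin{equation}\label{eq:cesaro}
\frac1t\int_0^t\|U\|^2\,\dd s\le c\int_0^t\frac{1+s}{t}\,\phi(s)^2\,\dd s\longrightarrow0 .
\end{equation}

2. \emph{The covariance converges on average.} Let $\psi:=\tr(C_\infty P)-\log\det P$. By \eqref{eq:P},
\[
\dot\psi=\tr(D\dot P)\le-2\tr(DYD)+2\tr(DYZ)+c\|U\|.
\]
As $ZC_\infty=0$ and $CY\succeq0$, we have $\tr(DYZ)=-\tr(CYZ)\le0$. Since $C$ is bounded, $\tr(DYD)\ge c\|D\|^2$. Step 1 gives $\psi(t)\ge-d\log(c(1+t))$. Integrating and using \eqref{eq:cesaro}, we conclude that $t^{-1}\int_0^t\|D\|^2\,\dd s\to0$. Hence, there are times $t_n\to\infty$ with $D(t_n)\to0$ and $\phi(t_n)\to0$.

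3. \emph{The free energy converges to its infimum.} We have $\tr(U^\top CYU)\le\phi^2/\rho$. Since $V=\rho(\Sigma^{-1}-W^{-1})$ and $W\preceq C$, we also have
\[
\rho\,\|W^{1/2}\Sigma^{-1}W^{1/2}-\Id\|=\|W^{1/2}VW^{1/2}\|\le\phi .
\]
The matrices $W^{1/2}\Sigma^{-1}W^{1/2}$ and $\Sigma^{-1/2}W\Sigma^{-1/2}$ have the same eigenvalues. So \eqref{eq:decomposition} shows that $\cF\to\rho\,\ell(C_\infty)$ along $(t_n)$, and by monotonicity as $t\to\infty$. With $Y_\infty:=(C_\infty+\rho)^{-1}$, inequality \eqref{eq:growth} now gives
\[
C\to C_\infty,\qquad G\to G_\infty:=C_\infty Y_\infty R,\qquad W\to W_\infty:=\rho\,C_\infty Y_\infty .
\]

4. \emph{Proof of (i)--(iii).} Averaging \eqref{eq:P} over $[0,t]$ gives $P(t)/t\to2Y_\infty Z=2Z/\rho$. Therefore, $t\lambda_{\min}(C(t))\to\rho/(2\lambda_{\max}(Z))$. Together with $\frac{\dd}{\dd t}\|m\|^2\le-2\lambda_{\min}(C)\|m\|^2$, this proves (iii), and in particular $m\to0$. Comparing $G_\infty$ and $W_\infty$ with \eqref{eq:posterior} proves (ii).

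In the model \eqref{eq:model}, $\xi_i=A_i^\top y_i$ has the law $\mathrm N(m,C+\rho)$. The component of $y_i$ orthogonal to the range of $A_i$ is independent of $\xi_i$, and its law does not involve $(m,C)$. Up to a constant, the negative log-likelihood is thus $\frac N2(\ell(C)+m^\top Ym)$. By Lemma~\ref{lem:decomposition}, its unique minimiser is $(0,C_\infty)$. This completes (i).

5. \emph{Proof of (iv).} If $C_\infty\succ0$, then $\cF$ is smooth near $(G_\infty,W_\infty)$. By \eqref{eq:growth}, it grows at least quadratically away from this point, so its Hessian there is positive definite. Nearby, $\phi^2\ge c\|\nabla\cF\|^2\ge c(\cF-\rho\,\ell(C_\infty))$. Hence, $(0,G_\infty,W_\infty)$ is an exponentially stable equilibrium of the system for $(m,G,W)$.
\end{proof}

\begin{remark}
The first two terms of $\cF$ add up to the distortion $\E\|\theta-m-\xi_{\bsi}\|^2$. The third is $2\rho$ times the mutual information that $\theta$ and $\xi_{\bsi}$ would have if they were jointly Gaussian. Batch subsampling therefore minimises the Lagrangian of the Gaussian rate--distortion problem, and $(S-\rho)_+$ is its reverse water-filling solution \cite[Section~10.3]{CT}. The switching rate is the water level.
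\end{remark}

\section{Analysis for general forward operators}\label{sec:general}
We now let the $A_i$ differ and have non-trivial kernels. There are then no unique subset minimisers whose covariance could be corrected. We assume instead that the data come from a population with mean $m^\dagger$ and covariance $C^\dagger\succ0$, and that the noise variance equals the switching rate. In this section and in Appendix~\ref{app:general}, $\E$ and $\Prob$ refer to the data.

\begin{assumption}\label{ass}
There are $a,b,\gamma>0$ such that:
\begin{enumerate}
\item[(i)] $\|A_i\|\le a$ for $i\in I$, and $\frac1N\sum_{i\in I}\|A_iBA_i^\top\|^2\ge\gamma\|B\|^2$ for all symmetric $B\in\R^{d\times d}$;
\item[(ii)] the $y_i$ are independent, with $\E y_i=A_im^\dagger$, $\Cov y_i=A_iC^\dagger A_i^\top+\rho$ and $\E\|y_i\|^4\le b$.
\end{enumerate}
\end{assumption}

Condition (i) says quantitatively that the covariances in (ii) determine $C^\dagger$. It allows one scalar observation per system. For example, the $A_i^\top$ may run through the vectors $e_j+e_l$, $1\le j\le l\le d$. We measure the distance from the population by twice the Kullback--Leibler divergence of $\mathrm N(m^\dagger,C^\dagger)$ from $\mathrm N(m,C)$,
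\[
\Psi(m,C):=h(C^{-1/2}C^\dagger C^{-1/2})+(m-m^\dagger)^\top C^{-1}(m-m^\dagger),
\]
and set $\Psi:=\infty$ unless $C\succ0$.

\begin{theorem}[Batch subsampling learns the population]\label{thm:general}
Let Assumption~\ref{ass} hold and let $\Psi_0>0$. There are constants $c,p_0>0$, depending only on $d,k,a,b,\gamma,\rho,m^\dagger,C^\dagger$ and $\Psi_0$, an event $\Omega_N$, and a function $(m_\infty,C_\infty)$ of the data that does not depend on $p$, such that
\[
\Prob(\Omega_N)\ge1-\frac cN,\qquad
\E\Big[\mathbf 1_{\Omega_N}\big(\|m_\infty-m^\dagger\|^2+\|C_\infty-C^\dagger\|^2\big)\Big]\le\frac cN,
\]
and the following hold on $\Omega_N$.
\begin{enumerate}
\item[(i)] For every $p\in(0,1]$, the system \eqref{eq:moments} has exactly one equilibrium with $\Psi(m,C)\le\Psi_0$. It satisfies $(m,C)=(m_\infty,C_\infty)$ and $m_i=\mu_i(m_\infty,C_\infty)$ for $i\in I$.
\item[(ii)] For every $p\in(0,1]$, all solutions of \eqref{eq:moments} that start in a neighbourhood of this equilibrium converge to it exponentially fast.
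\item[(iii)] If $p\le p_0$, then for every standard initialisation with $\Psi(m(0),C(0))\le\Psi_0$, the solution is global and converges to this equilibrium exponentially fast.
\end{enumerate}
\end{theorem}

The proof is given in Appendix~\ref{app:general}. Here we derive the identity on which it rests. Replacing $t$ by $\rho t$ and $(A_i,y_i)$ by $\rho^{-1/2}(A_i,y_i)$, and changing the parameter affinely, we may assume that
\[
\rho=1,\qquad m^\dagger=0,\qquad C^\dagger=\Id .
\]
Assumption~\ref{ass} is preserved, with new constants. Now $y_i$ and $E_i:=y_iy_i^\top-A_iA_i^\top-\Id$ are centred. We use the coordinates $z=(m,\Delta):=(m,T-\Id)$. Thus $C=\Id+\Delta-mm^\top$, and the population corresponds to $z=0$.

Given a continuous path $z$ on $[s,t]$, we define the \emph{gain} $K_i=K_i(t,s)$ by
\begin{equation}\label{eq:gain}
\partial_tK_i=C(t)A_i^\top(\Id-A_iK_i),\qquad K_i(s,s)=0,
\end{equation}
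and set $L_i:=K_iA_i$ and $M_i:=\Id-L_i$. A particle that sees subset $i$ during $[s,t]$ moves from $\theta$ to $M_i\theta+K_iy_i$. With $\tau=t-s$, and with $m$ and $C$ evaluated at the left endpoint $s$, we define $F_\tau[z]:=F^0_\tau[z]+F^1_\tau[z]$ by
\begin{align*}
F^0_\tau[z]&:=\frac1N\sum_{i\in I}\Big(-L_im,\ \ L_i(\Id-C)L_i^\top+M_imm^\top M_i^\top-mm^\top\Big),\\
F^1_\tau[z]&:=\frac1N\sum_{i\in I}\Big(K_iy_i,\ \ M_imy_i^\top K_i^\top+K_iy_im^\top M_i^\top+K_iE_iK_i^\top\Big).
\end{align*}
The term $F^0_\tau$ vanishes whenever $z(s)=0$, and $F^1_\tau$ is linear in the centred variables $(y_i,E_i)$.

\begin{lemma}[Renewal equation]\label{lem:renewal}
Every solution of \eqref{eq:moments} satisfies
\begin{equation}\label{eq:renewal}
z(t)=e^{-t}f(t)+\int_0^te^{-\tau}\Big(z(t-\tau)+p\,F_\tau\big[z|_{[t-\tau,t]}\big]\Big)\dd\tau ,
\end{equation}
where $f(t)$ is a polynomial in the initial moments, the $A_i$, the data and the gains $K_i(t,0)$. For a standard initialisation, with $L_i$ and $M_i$ evaluated at $(t,0)$,
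\begin{equation}\label{eq:f}
f(t)=z(0)+p\,F_t\big[z|_{[0,t]}\big]-\frac pN\sum_{i\in I}\Big(0,\ M_iC(0)L_i^\top+L_iC(0)M_i^\top\Big).
\end{equation}
\end{lemma}
\begin{proof}
The map $\theta\mapsto M_i\theta+K_iy_i$ acts on first and second moments by
\[
\cU_i(t,s)(m,T):=\Big(M_im+K_iy_i,\ M_iTM_i^\top+M_imy_i^\top K_i^\top+K_iy_im^\top M_i^\top+K_iy_iy_i^\top K_i^\top\Big).
\]
Variation of constants in \eqref{eq:moments}, which amounts to conditioning on the last switch, gives
\begin{equation}\label{eq:voc}
(m_i,T_i)(t)=e^{-t}\,\cU_i(t,0)(m_i(0),T_i(0))+\int_0^te^{-(t-s)}\,\cU_i(t,s)(m(s),T(s))\,\dd s .
\end{equation}
For $i\in I$, we have $K_iy_iy_i^\top K_i^\top=L_iL_i^\top+K_iK_i^\top+K_iE_iK_i^\top$. The middle term is the contribution of the noise variance. The matrix $M_i$ is the propagator of $\dot x=-C(t)H_ix$, and $K_i(t,s)=\int_s^tM_i(t,u)C(u)A_i^\top\dd u$. So $\partial_sK_i=-M_iC(s)A_i^\top$, and integration by parts in $s$ yields
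\[
e^{-t}(K_iK_i^\top)(t,0)+\int_0^te^{-(t-s)}K_iK_i^\top\,\dd s=\int_0^te^{-(t-s)}\big(M_iC(s)L_i^\top+L_iC(s)M_i^\top\big)\dd s .
\]
These are exactly the cross terms that complete a square: since $M_i+L_i=\Id$,
\[
M_iCM_i^\top+M_iCL_i^\top+L_iCM_i^\top+L_iL_i^\top=C+L_i(\Id-C)L_i^\top .
\]
We insert this into \eqref{eq:voc} and average with the weights $\pi_i$, noting that $\cU_0$ is the identity. This gives \eqref{eq:renewal} with
\[
f(t)=\sum_i\pi_i\Big[\cU_i(t,0)(m_i(0),T_i(0))-\big(0,\ \Id+(K_iK_i^\top)(t,0)\big)\Big].
\]
If the initial moments do not depend on $i$, the same square gives \eqref{eq:f}.
\end{proof}

\begin{remark}
The switching rate has to match the noise variance. Suppose that the Hessians agree and the true noise variance is $\sigma^2$. Then $S\to H^{1/2}C^\dagger H^{1/2}+\sigma^2$ in probability as $N\to\infty$. By Theorem~\ref{thm:common}, the limiting covariance is consistent if and only if $\rho=\sigma^2$.
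\end{remark}

\section{Finite ensembles}\label{sec:finite}
We return to \eqref{eq:EKI}, with fixed data. Let the initial particles be independent draws from a compactly supported law with positive definite covariance, independent of the index processes. We compare
\[
u^J(t):=\bigg(\frac1J\sum_{j:\,\bsi(t;j)=i}\big(1,\ \theta^{(j)},\ \theta^{(j)}\theta^{(j)\top}\big)\bigg)_i
\qquad\text{with}\qquad
u(t):=\big(\pi_i\,(1,m_i(t),T_i(t))\big)_i .
\]
The vector $u^J$ determines $\bar\theta$, $\widehat C_t$, and the mean and covariance of the particles on each subset.

\begin{theorem}[Finite ensembles]\label{thm:finite}
\
\begin{enumerate}
\item[(i)] If the solution of \eqref{eq:MF} exists on $[0,t_0]$, there is $c>0$ such that
\[
\Prob\Big(\sup_{t\le t_0}\|u^J(t)-u(t)\|>\delta\Big)\le c\,e^{-J\delta^2/c}\qquad(J\ge2,\ 0<\delta\le1).
\]
\item[(ii)] In the setting of Theorem~\ref{thm:common}(iv), for every $\delta>0$ there is $\alpha>0$ such that, for all large $J$,
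\[
\Prob\Big(\sup_{t\le e^{\alpha J}}\|u^J(t)-u(t)\|>\delta\Big)\le e^{-\alpha J}.
\]
\end{enumerate}
\end{theorem}

The proof is a fluid limit argument of the kind surveyed in \cite{DN}; see Appendix~\ref{app:finite}. Hence, in the settings of Theorems~\ref{thm:common} and \ref{thm:general}(iii), the particle system computes the stated limits to any fixed accuracy, with a failure probability that is exponentially small in $J$.

\section{Conclusions}\label{sec:conclusions}
With a constant learning rate, the spread of a large batch-subsampled ensemble is a statistical estimate. It describes the variation of the parameter between data subsets after the noise has been removed. For a common Hessian it is exactly the maximum marginal likelihood estimate, and convergence is global. For general forward operators it is $\sqrt N$-consistent. In both cases, sorting the particles by their current subset gives the posterior means under the learnt prior.

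Our statements concern first and second moments, and we do not claim that the particles are posterior samples. For general forward operators, convergence from a standard initialisation is proved only for small activity $p$. For $p=1$ we have uniqueness and local attraction of the equilibrium, and global convergence is open. The limit $t\to\infty$ for a fixed ensemble size is not covered, and small ensembles may behave differently. The statistical efficiency of the estimator in Theorem~\ref{thm:general} and the case of nonlinear forward operators also remain open.

\appendix

\section{Proof of Theorem~\ref{thm:general}}\label{app:general}
We keep the normalisation of Section~\ref{sec:general} and regard $\Psi$ as a function of $z$. The set $\cK:=\{\Psi\le\Psi_0+1\}$ is a compact neighbourhood of $0$. On it, $C$ and $C^{-1}$ are bounded, and $\Psi$ is comparable to $\|z\|^2$. We denote the closed ball of radius $\delta$ around $0$ by $B_\delta$ and equip paths with the supremum norm. Unless stated otherwise, constants do not depend on $N$, $p$ or the data.

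Taking $B=vv^\top$ in Assumption~\ref{ass}(i) gives $\frac1N\sum_iv^\top H_iv\ge\gamma a^{-2}\|v\|^2$. Moreover, $\tr(BXBX)$ is increasing in $X\succeq0$. Hence, if $X_i\succeq\lambda H_i$ for all $i$ and $0\le\lambda\le a^{-2}$, then
\begin{equation}\label{eq:coercive}
\frac1N\sum_{i\in I}\big(v^\top X_iv+\tr(BX_iBX_i)\big)\ge\gamma\lambda^2\big(\|v\|^2+\|B\|^2\big)
\end{equation}
for all vectors $v$ and symmetric matrices $B$. We set $g(\tau):=\gamma a^{-4}(1-e^{-\tau a^2})^2$.

\begin{lemma}\label{lem:bounds}
There are a polynomial $Q$ and a function $\varepsilon\ge0$ of the data with $\E\varepsilon^2\le c/N$ such that the following hold for continuous paths $z:[0,\tau]\to\cK$.
\begin{enumerate}
\item[(a)] The map $F_\tau^0$ is bounded by $Q(\tau)$ and is $Q(\tau)$-Lipschitz. The map $F_\tau^1$ is bounded by $\varepsilon Q(\tau)$ and is $\varepsilon Q(\tau)$-Lipschitz.
\item[(b)] There is a self-adjoint operator $\Lambda_\tau$ with $g(\tau)\preceq\Lambda_\tau\preceq1$ such that $z\mapsto F^0_\tau[z]+\Lambda_\tau z(0)$ is $\delta Q(\tau)$-Lipschitz on paths in $B_\delta$, whenever $B_\delta\subseteq\cK$.
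\end{enumerate}
\end{lemma}
\begin{proof}
1. Let $\mathcal B\subset\R^{k\times d}$ be the open ball of radius $a+1$, and fix an integer $q>kd/2$. Consider the solution $K$ of \eqref{eq:gain} as a function of $A\in\mathcal B$ and of the path. Since $\partial_t(\Id-AK)=-ACA^\top(\Id-AK)$, the operator norm of $\Id-AK$ is at most one. Thus $\|K\|\le c\tau$, and $M=\Id-KA$ satisfies $\|M\|\le c(1+\tau)$, on every interval of length at most $\tau$.

Each derivative of $K$ with respect to $A$ solves a linear equation with propagator $M$ and initial value zero. Its forcing is a polynomial in $A$, $C$ and derivatives of lower order. The difference of such derivatives for two paths solves an equation of the same type, in which each forcing term contains a difference of the covariances or of lower-order derivatives. By induction, all derivatives of order at most $q$ are bounded and Lipschitz in the path, with constants that are polynomial in $\tau$ and uniform on $\mathcal B$. This proves (a) for $F^0_\tau$.

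2. By the Sobolev embedding, the evaluation functionals $\mathrm{ev}_A$, $A\in\mathcal B$, are uniformly bounded in the Hilbert space $H^q(\mathcal B)^*$. Fix one scalar entry $\chi_i$ of $(y_i,E_i)$. The $\chi_i$ are independent and centred, with bounded variances. So
\[
\E\,\Big\|\frac1N\sum_{i\in I}\chi_i\,\mathrm{ev}_{A_i}\Big\|_{H^q(\mathcal B)^*}^2\le\frac cN .
\]
Let $\varepsilon$ be the sum of these norms over the $k+k^2$ entries. Each entry of $F_\tau^1[z]$ is a sum of terms $\frac1N\sum_i\chi_i\varphi(A_i)$. By step 1, $\varphi\in H^q(\mathcal B)$ is bounded and Lipschitz in the path, with polynomial constants. This completes (a).

3. On the zero path, $L_i$ equals $L_i^0:=\Id-e^{-\tau H_i}$. Define $\Lambda_\tau(m,\Delta):=\frac1N\sum_i(L_i^0m,\,L_i^0\Delta L_i^0)$. By concavity of $x\mapsto1-e^{-\tau x}$, we have $a^{-2}(1-e^{-\tau a^2})H_i\preceq L_i^0\preceq\Id$. With \eqref{eq:coercive}, this gives the bounds on $\Lambda_\tau$. Since $\Id-C=mm^\top-\Delta$, the expression $F_\tau^0[z]+\Lambda_\tau z(0)$ is an average of sums of products that contain at least two factors from $m$, $\Delta$, $L_i-L_i^0$ and their transposes. These factors are Lipschitz and vanish on the zero path, which proves (b).
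\end{proof}

For $z\in\cK$, we write $F_\tau[z]$ for the value on the constant path, and we set $\bar F(z):=\int_0^\infty e^{-\tau}F_\tau[z]\,\dd\tau$.

\begin{lemma}\label{lem:lyapunov}
There is $c_1>0$ such that $\langle\nabla\Psi,\bar F\rangle\le-c_1\Psi+c\,\varepsilon$ on $\cK$.
\end{lemma}
\begin{proof}
The contribution of $F^1$ is at most $c\varepsilon$. Let $\mathrm{Av}$ denote the average over $i\in I$ and a standard exponential $\tau$. Put $P:=C^{-1}$ and $B:=\Id+mm^\top-C=2mm^\top-\Delta$. In the coordinates $(m,C)$, the vector field coming from $F^0$ is
\[
\dot m=-\mathrm{Av}(L_i)\,m,\qquad \dot C=\mathrm{Av}(L_iBL_i^\top),\qquad L_i=\Id-e^{-\tau CH_i}.
\]
The gradients of $\Psi$ in $m$ and $C$ are $2Pm$ and $-PBP$. The matrix
\[
X_i:=PL_i=C^{-1/2}\big(\Id-e^{-\tau C^{1/2}H_iC^{1/2}}\big)C^{-1/2}
\]
is symmetric. If $\nu\ge a^2$ bounds the eigenvalues of all $C^{1/2}H_iC^{1/2}$ on $\cK$, then $X_i\succeq\nu^{-1}(1-e^{-\tau\nu})H_i$. By \eqref{eq:coercive}, the derivative of $\Psi$ along this field is
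\[
-\mathrm{Av}\big(2m^\top X_im+\tr(BX_iBX_i)\big)\le-c\,(\|m\|^2+\|B\|^2)\le-c_1\Psi .\qedhere
\]
\end{proof}

We now set $\kappa:=\frac18\int_0^\infty e^{-\tau}g(\tau)\,\dd\tau\in(0,\frac18]$. We fix $\delta\in(0,1]$ so small that $B_\delta\subseteq\{\Psi\le\Psi_0\}$ and $\delta\int_0^\infty e^{-\tau/2}Q(\tau)\,\dd\tau\le\kappa$. From here on, we work on the event $\Omega_N:=\{\varepsilon\le\varepsilon_0\}$, where the constant $\varepsilon_0\le\delta$ will be decreased finitely many times. Markov's inequality gives $\Prob(\Omega_N)\ge1-c/N$.

By Lemma~\ref{lem:bounds}, the map $z\mapsto z(0)+pF_\tau[z]$ is Lipschitz on paths in $B_\delta$ with constant $k_p(\tau):=1-pg(\tau)+2p\delta Q(\tau)$. Our choices ensure that
\begin{equation}\label{eq:contraction}
\int_0^\infty e^{-\tau}e^{\kappa p\tau}k_p(\tau)\,\dd\tau\le\frac1{1-\kappa p}-8\kappa p+2\kappa p\le1-4\kappa p .
\end{equation}
Taking $p=1$, we see that $z\mapsto z+\bar F(z)$ is $(1-4\kappa)$-Lipschitz on $B_\delta$. Also, $\|\bar F(0)\|\le c\varepsilon$. For small $\varepsilon_0$, the Banach fixed-point theorem shows that $\bar F$ has a unique zero $z_\infty$ in $B_\delta$, and that
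\begin{equation}\label{eq:zinfty}
\|z_\infty\|\le c\,\varepsilon\le\delta/2 .
\end{equation}
This zero defines $(m_\infty,C_\infty)$. It does not depend on $p$, and \eqref{eq:zinfty} gives the error bound of the theorem.

\begin{lemma}\label{lem:attraction}
For every $c_f>0$ there is $r>0$, independent of $p$, with the following property. Consider a solution of \eqref{eq:moments} for which $\|f(t)\|\le c_fe^{t/2}$ as long as $z$ has not left $\cK$. Suppose that, for some $t_0\geq0$, the path $z$ lies in $\cK$ on $[0,t_0]$ and
\[
\|z(t)-z_\infty\|<\tfrac\delta2e^{-\kappa r}\qquad(t_0\le t\le t_0+r/p).
\]
Then the solution is global, and $\|z(t)-z_\infty\|<\frac\delta2e^{-\kappa p(t-t_0)}$ for all $t\ge t_0$.
\end{lemma}
\begin{proof}
The claimed inequality holds on $[t_0,t_0+r/p]$. While it holds, $z$ stays in $B_\delta$ and the solution continues to exist. Suppose that it first fails at a time $t>t_0+r/p$. We subtract the identity $z_\infty=\int_0^\infty e^{-\tau}(z_\infty+pF_\tau[z_\infty])\,\dd\tau$ from \eqref{eq:renewal}. On the range $\tau\le t-t_0$ we use \eqref{eq:contraction}. The remaining parts of the two integrals and the term $e^{-t}f(t)$ are together at most $c_2e^{-(t-t_0)/2}$, where $c_2$ depends on $c_f$. Thus,
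\[
\tfrac\delta2e^{-\kappa p(t-t_0)}\le(1-4\kappa p)\,\tfrac\delta2e^{-\kappa p(t-t_0)}+c_2e^{-(t-t_0)/2}.
\]
This implies $2\kappa p\delta\le c_2e^{-r/(4p)}\le4c_2p/r$, which is false if $r>2c_2/(\kappa\delta)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
(i) Consider an equilibrium with $z\in\cK$. Letting $t\to\infty$ in \eqref{eq:voc} gives
\begin{equation}\label{eq:stationary}
(m_i,T_i)=\int_0^\infty e^{-\tau}\,\cU_i(\tau,0)(m,T)\,\dd\tau .
\end{equation}
Conversely, for any $z\in\cK$, formula \eqref{eq:stationary} defines a stationary solution of \eqref{eq:moments} with $(m,T,C)$ frozen. By the computation in Lemma~\ref{lem:renewal}, its $\pi$-average has the coordinates $z+p\bar F(z)$. So equilibria with $z\in\cK$ correspond bijectively to zeros of $\bar F$ in $\cK$. By Lemma~\ref{lem:lyapunov}, every such zero has $\Psi\le c\varepsilon$. For small $\varepsilon_0$ it lies in $B_\delta$, and hence equals $z_\infty$. The formula for $m_i$ is \eqref{eq:eqmeans}.

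(ii) The gains grow at most linearly while $z$ is in $\cK$. So all solutions that start within distance one of the equilibrium satisfy the bound on $f$ in Lemma~\ref{lem:attraction}, with a common $c_f$ that may depend on the data. By continuous dependence on the initial value, the other hypotheses hold with $t_0=0$ on a smaller neighbourhood. Thus $z(t)\to z_\infty$ exponentially fast. The maps $\cU_i$ are bounded and Lipschitz in the path, with polynomial constants. Comparing \eqref{eq:voc} with \eqref{eq:stationary} therefore shows that all $(m_i,T_i)$ converge exponentially fast as well.

(iii) Let $w(t):=e^{-t}z(0)+\int_0^te^{-\tau}z(t-\tau)\,\dd\tau$. By \eqref{eq:renewal},
\[
\dot w(t)=z(t)-w(t)=e^{-t}\big(f(t)-z(0)\big)+p\int_0^te^{-\tau}F_\tau\big[z|_{[t-\tau,t]}\big]\dd\tau .
\]
We argue up to the first time at which $\Psi(z)=\Psi_0+1$. By \eqref{eq:f} and Lemma~\ref{lem:bounds}, $\|f(t)-z(0)\|\le cp\,e^{t/2}$. So $\|\dot w\|=\|z-w\|\le cp$, and hence $\|z(s)-z(t)\|\le cp(1+t-s)$ for $s\le t$. Using the Lipschitz bounds to replace the path by the constant $z(t)$, we obtain
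\[
\|\dot w(t)-p\bar F(z(t))\|\le cp\,(p+e^{-t/2}).
\]
For small $p$, the segment from $z(t)$ to $w(t)$ lies in a fixed compact set on which $\Psi$ is smooth. Lemma~\ref{lem:lyapunov} then gives
\[
\frac{\dd}{\dd t}\Psi(w)\le-c_1p\,\Psi(w)+cp\,(\varepsilon+p+e^{-t/2}).
\]
Integrating, and using $\|z-w\|\le cp$ once more, we find
\[
\Psi(z(t))\le e^{-c_1pt}\,\Psi_0+c\,(\varepsilon+p).
\]
For small $\varepsilon_0$ and $p_0$, the level $\Psi_0+1$ is therefore never reached. The solution is global, and $\limsup_{t\to\infty}\|z(t)-z_\infty\|\le c\sqrt{\varepsilon_0+p_0}$. In the present case $c_f$, and hence $r$, does not depend on $N$, $p$ or the data. After decreasing $\varepsilon_0$ and $p_0$ once more, Lemma~\ref{lem:attraction} applies with a large $t_0$. We conclude as in (ii).
\end{proof}

\section{Proof of Theorem~\ref{thm:finite}}\label{app:finite}
\begin{proof}
1. Write the $i$-th block of $u^J$ as $(n_i,v_i,X_i)$, and put $v:=\sum_iv_i$, $X:=\sum_iX_i$ and $C:=X-vv^\top$. Then $\widehat C_t=\frac J{J-1}C$. Let $\mathbf b$ be the polynomial vector field of the system
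\begin{align*}
\dot n_i&=\rho(\pi_i-n_i),\\
\dot v_i&=-CA_i^\top(A_iv_i-n_iy_i)+\rho(\pi_iv-v_i),\\
\dot X_i&=-CA_i^\top(A_iX_i-y_iv_i^\top)-(X_iA_i^\top-v_iy_i^\top)A_iC+\rho(\pi_iX-X_i).
\end{align*}
By \eqref{eq:moments}, $\dot u=\mathbf b(u)$. While $u^J$ is bounded, Dynkin's formula gives
\[
u^J(t)=u^J(0)+\int_0^t\big(\mathbf b(u^J)+\mathcal O(J^{-1})\big)\dd s+\mathcal M(t),
\]
where the martingale $\mathcal M$ is the compensated sum of the jumps.

We stop at $t_0$, or earlier if $\|u^J-u\|$ exceeds one. Until then $\widehat C_t$ is bounded, so all particles stay in a ball that does not depend on $J$, by Gr\"onwall's inequality. The jumps of $\mathcal M$ therefore have size at most $c/J$, and they occur at total rate at most $\rho J$. Bernstein's inequality for martingales with bounded jumps shows that $\sup\|\mathcal M\|\le x$ outside an event of probability $ce^{-Jx^2/c}$, for $x\le1$. Hoeffding's inequality gives the same bound for $\|u^J(0)-u(0)\|$. Outside these events, Gr\"onwall's inequality yields $\|u^J-u\|\le c(x+J^{-1})$ up to and including the stopping time. We take $x$ to be a small multiple of $\delta$. This proves (i), since the claim is trivial for $\delta\le c/J$.

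2. For (ii), we use the normalisation of Section~\ref{sec:common}. The system $\dot u=\mathbf b(u)$ is then triangular, with three blocks. The $n_i$ relax to $1/N$ at rate $\rho$. For $n_i=1/N$, the variables $(v_1,\dots,v_N,X)$ are smoothly equivalent to $(m,G,W)$, whose equilibrium is exponentially stable by step 5 of the proof of Theorem~\ref{thm:common}. Given these, the differences $X_i-X/N$ solve inhomogeneous linear equations with the stable operator $B\mapsto-CB-BC-\rho B$. Hence, $u(t)$ converges to an equilibrium $u_\infty$ at which all eigenvalues of the Jacobian of $\mathbf b$ have negative real part.

3. We may take $\delta$ so small that $C$ is uniformly positive definite within distance $\delta$ of $u_\infty$. While $u^J$ is in this region, the derivative
\[
\frac{\dd}{\dd t}\|\theta^{(j)}\|^2=-2\,\theta^{(j)\top}\widehat C_t\,(\theta^{(j)}-\xi_{\bsi(t;j)})
\]
is negative outside a fixed ball. So the particles obey a bound that does not grow with time.

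Choose $\delta'\le\delta/4$ and $t_1>0$ such that solutions of $\dot u=\mathbf b(u)$ starting within $\delta'$ of $u_\infty$ stay within $\delta/4$ of it, and are within $\delta'/2$ of it at time $t_1$. Choose $t_0$ such that $\|u(t)-u_\infty\|\le\delta'/2$ for $t\ge t_0$. By (i), outside an event of probability $ce^{-J/c}$, we have $\|u^J-u\|\le\delta'/2$ on $[0,t_0]$, and the particles are bounded at time $t_0$.

We divide $[t_0,\infty)$ into windows of length $t_1$. We call a window good if, throughout it, $u^J$ stays within $\delta'/2$ of the solution of $\dot u=\mathbf b(u)$ started from $u^J$ at its left endpoint. A good window that begins within $\delta'$ of $u_\infty$ also ends there, and $\|u^J-u\|\le\delta$ on it. By the Markov property and the argument of step 1, if all earlier windows are good, the next one fails with conditional probability at most $ce^{-J/c}$. A union bound over the windows up to time $e^{\alpha J}$ proves (ii) for small $\alpha$.
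\end{proof}

\end{document}
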